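\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf 1}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Stable Limit Laws for Degree-$\alpha$ Laplacian Embeddings of Scale-Free Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian limit theory for spectral embeddings of $D^{-\alpha}AD^{-\alpha}$ involves two moments of the degree parameters, either of which can be infinite in a scale-free network. We determine what then replaces it. For random dot product graphs with unbounded degree heterogeneity, we prove a row-wise expansion that needs no Lindeberg condition. When the degrees follow a power law with exponent $\tau>2$, with a cutoff in an explicit range, there are three phases. A row is asymptotically Gaussian if $\alpha>(4-\tau)/4$. It is consistent, with non-Gaussian stable fluctuations and a slower rate, if $(3-\tau)/2<\alpha<(4-\tau)/4$. If $\alpha<(3-\tau)/2$, its direction remains random in the limit, although all degrees diverge and the embedding is consistent in Frobenius norm. Spectral clustering then misclassifies a positive fraction of the nodes, for which we give a closed form in the symmetric two-community model. The covariance formula suggests another stable phase for $\alpha>3/4$, caused by small degrees. We show that the embedding degenerates before that phase is reached.
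\end{abstract}

\section{Introduction}
Spectral methods detect communities by representing the nodes of a network as points and clustering those points. When degrees are very unequal, the adjacency matrix $A$ is usually first rescaled by a power of the degree matrix $D$, giving
\[
    D^{-\alpha}AD^{-\alpha},\qquad \alpha\in[0,1].
\]
\citet{ali} studied the choice of this power for modularity matrices. \citet{park} recently proved a central limit theorem for the rows of the resulting embedding in a random dot product graph (RDPG), for every $\alpha$, assuming that all expected degrees have the same order.

In a degree-corrected stochastic block model (DCSBM) with degree parameter $\Theta$, their limiting covariance contains the moments
\begin{equation}\label{moments}
    a_\alpha=\E[\Theta^{2-2\alpha}]\qquad\text{and}\qquad b_\alpha=\E[\Theta^{3-4\alpha}].
\end{equation}
Their assumptions make both finite. The networks for which normalization is most often recommended, however, have power-law degrees, and there the finiteness of each moment depends on $\alpha$. We ask what the embedding looks like when one of them diverges, and hence how much normalization such a network needs.

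The mechanism is as follows. To first order, the position of a node is a sum over its neighbors, in which a neighbor with degree parameter $\theta$ has weight $\theta^{1-2\alpha}$. Neighbors are sampled in proportion to $\theta$. If $\P(\Theta>t)\asymp t^{1-\tau}$ and $\alpha<1/2$, the weights therefore have tail index
\begin{equation}\label{index}
    \beta=\frac{\tau-2}{1-2\alpha}.
\end{equation}
We prove that the embedding inherits the three behaviors of such a sum. They are listed in Table~\ref{phases}, where $\delta_n$ is the order of a typical degree.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Normalization & Moments & Relative error of a row & Limit\\
\midrule
$\alpha>\frac{4-\tau}{4}$ & $a_\alpha,b_\alpha<\infty$ & $\delta_n^{-1/2}$ & Gaussian\\[3pt]
$\frac{3-\tau}{2}<\alpha<\frac{4-\tau}{4}$ & $a_\alpha<b_\alpha=\infty$ & $\delta_n^{-(1-1/\beta)}$ & centered $\beta$-stable\\[3pt]
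$\alpha<\frac{3-\tau}{2}$ & $a_\alpha=b_\alpha=\infty$ & tends to $1$ & one-sided $\beta$-stable\\
\bottomrule
\end{tabular}
\caption{The phases of Theorem~\ref{Thm:Phases}, under the conditions on the degree cutoff stated there.}
\label{phases}
\end{table}

The last phase has a direct cost for clustering. Consider two balanced communities with connection parameters $p>q$, and take $\tau=5/2$. Splitting the nodes by the sign of the second adjacency eigenvector misclassifies a fraction tending to $(2/\pi)\arctan(q/p)$, even though every degree grows polynomially in $n$.

Gaussian limits for embedded rows go back to \citet{athreya} for $\alpha=0$ and \citet{tang} for $\alpha=1/2$. \citet{xie} reached logarithmic degrees for $\alpha=0$, and \citet{fan} treated a large class of generalized and regularized Laplacians. We know of no earlier stable limit for these embeddings. For severely heterogeneous degrees, \citet{dasgupta} and \citet{gulikers} give recovery guarantees for particular normalizations. \citet{ke} prove entrywise error bounds and show that a regularized normalization with exponent $1/2$ is rate-optimal for membership estimation. These results bound the error of a well-chosen normalization. Ours give its distribution, including for normalizations that are too weak.

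The usual explanation for the failure of spectral methods on power-law graphs is that hubs create large spurious eigenvalues \citep{mihail,chung}. The associated localization is studied by \citet{pastor} and \citet{buc}. Our second and third phases arise when this does \emph{not} happen: the noise is negligible in operator norm and the leading eigenspace is estimated consistently. They cannot be detected from the eigenvalues or from a Davis--Kahan bound.

We make three contributions. The first is a row-wise expansion for every $\alpha$ that allows an arbitrary upper tail of degrees with bounded mean. The second is the set of limit laws in Table~\ref{phases}, together with a proof that a power law at zero produces no corresponding stable phase. The third is the threshold $\alpha=(3-\tau)/2$ for consistent clustering, with the limiting error below it.

Section~\ref{Sec:Embedding} recalls the embedding. Section~\ref{Sec:Hubs} states the expansion, and Section~\ref{Sec:Power} applies it to power laws. Section~\ref{Sec:Clustering} treats community detection, and Section~\ref{Sec:Discussion} lists what remains open. The longer proofs are in the appendices.

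\section{The Degree-$\alpha$ Embedding}\label{Sec:Embedding}
Let $A=(a_{ij})$ be the adjacency matrix of a simple graph on $n$ nodes, with degrees $d_i$ and $D=\diag(d_i)$. Put $\hat L_\alpha=D^{-\alpha}AD^{-\alpha}$, giving any isolated node a zero row and column.

\begin{definition}[Degree-$\alpha$ embedding]
Let the diagonal matrix $\hat\Lambda$ contain the $r$ largest eigenvalues of $\hat L_\alpha$ in decreasing order, with any negative ones replaced by zero. Let $\hat U$ contain corresponding orthonormal eigenvectors. The embedding is $\hat X_\alpha=\hat U\hat\Lambda^{1/2}$.
\end{definition}

We write $M_{i*}$ for the $i$th row of a matrix $M$, $\norm{\cdot}$ for the Euclidean or operator norm, and $\norm{\cdot}_F$ for the Frobenius norm. The notation $x_n\ll y_n$ means $x_n/y_n\to0$.

\section{Random Dot Product Graphs with Hubs}\label{Sec:Hubs}
We multiply the latent positions of an RDPG by degree parameters that may be unbounded.

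\begin{model}\label{Mod:General}
Let $\xi_1,\ldots,\xi_n$ be independent copies of $\xi\sim F$, where $F$ is a fixed distribution on $\mathbb R^r$. Let $\theta_1,\ldots,\theta_n$ be positive numbers, which may depend on $n$, and set $X_i=\rho_n^{1/2}\theta_i\xi_i$. Given these vectors, the entries $a_{ij}$, $i<j$, are independent Bernoulli variables with means $p_{ij}=\langle X_i,X_j\rangle$.
\end{model}

The expected degrees are $t_i=\sum_{j\ne i}p_{ij}$. The population embedding $X_\alpha$ has rows $t_i^{-\alpha}X_i^\top$.

\begin{condition}\label{Cond}
\leavevmode
\begin{enumerate}
\item[(a)] The support of $F$ spans $\mathbb R^r$. For some $c>0$ and all $x,y$ in the support, $\langle x,y\rangle\in[0,1]$ and $\langle x,\E\xi\rangle\ge c$.
\item[(b)] For every $j$, $1\le\theta_j\le\rho_n^{-1/2}$. Moreover, $n^{-1}\sum_j\theta_j\to\bar\theta<\infty$.
\item[(c)] The degree scale $\delta_n=n\rho_n$ satisfies $\delta_n\gg\log n$.
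\end{enumerate}
\end{condition}

\begin{remark}\label{Rem:Random}
The upper bound in (b) only serves to keep $p_{ij}\le1$. The model of \citet{park} is the case $\theta_j\equiv1$, and a finitely supported $F$ gives a DCSBM. The results below also apply to random $\theta_j$ independent of the $\xi_j$, provided the limits in their hypotheses hold in probability. To see this, condition on the $\theta_j$ along almost surely convergent subsequences.
\end{remark}

Fix $\alpha\in[0,1]$. From $F$ we define
\[
    g(x)=\bar\theta\langle x,\E\xi\rangle,\qquad
    \Upsilon=\E\left[\frac{\xi\xi^\top}{g(\xi)^{2\alpha}}\right],\qquad
    \varphi(x)=\frac{\Upsilon^{-1}x}{g(x)^{2\alpha}}.
\]
From the degree parameters we define
\[
    u_j=\theta_j^{1-2\alpha},\qquad u_*=\max_ju_j,\qquad
    m_n=\frac1n\sum_j\theta_ju_j,\qquad
    \kappa_n=\frac{u_*}{\delta_nm_n^2}.
\]
Here $m_n$ is the empirical version of $a_\alpha$, and $m_n\ge1$ under Condition~\ref{Cond}. The fluctuation scale $s_n$ is the unique positive solution of
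\begin{equation}\label{scale}
    \rho_n\sum_j\theta_j\min\left\{\frac{u_j^2}{s_n^2},\frac{u_j}{s_n}\right\}=1 .
\end{equation}

\begin{theorem}\label{Thm:Expansion}
Assume Model~\ref{Mod:General} and Condition~\ref{Cond}. There are orthogonal matrices $Q_n$ with the following properties.
\begin{enumerate}
\item[(a)] If $\kappa_n\to0$, then $\|\hat X_\alpha Q_n-X_\alpha\|_F=o_P(\norm{X_\alpha}_F)$.
\item[(b)] Suppose that $u_*\ll\delta_nm_n$. Then $s_n\ll\delta_nm_n$. For each fixed $i$ with $\theta_i=O(1)$, conditionally on $\xi_i$,
\begin{equation}\label{expansion}
    \frac{\delta_nm_nt_i^\alpha}{\rho_n^{1/2}}\left(\hat X_\alpha Q_n-X_\alpha\right)_{i*}^\top
    =\sum_{j\ne i}(a_{ij}-p_{ij})\left(u_j\varphi(\xi_j)-\frac{\alpha m_n\xi_i}{g(\xi_i)}\right)+o_P(s_n),
\end{equation}
and the sum is $O_P(s_n)$. In particular, the relative error of row $i$ tends to zero in probability.
\end{enumerate}
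\end{theorem}

\paragraph{Interpretation}
For $\alpha\ge1/2$ we have $u_*\le1$, so both hypotheses hold however large the hubs are. For $\alpha<1/2$, the standard deviation of the sum in \eqref{expansion} can be determined by hubs to which node $i$ is very unlikely to be joined. It is then much larger than the sum itself, and a remainder bound on that scale would be uninformative. The scale $s_n$ counts large weights only linearly. This is what allows \eqref{expansion} to yield non-Gaussian limits.

\paragraph{Proof Sketch}
We treat the eigenvector equation as the generalized eigenproblem $Ay=\lambda D^{2\alpha}y$. We choose the basis of its leading eigenspace that has the same inner products with the latent positions as the population basis. The Nystr\"om formula then expresses each row of the embedding exactly as a weighted sum over neighbors, times one matrix common to all rows. We apply the leave-one-out method of \citet{abbe} twice. Removing node $i$ makes the weights in its sum independent of its edges. Removing a second node gives moment bounds for each weight separately. The second step is needed because the neighbors that drive the fluctuations carry a vanishing share of the Frobenius norm.

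\medskip
The next result describes two ways in which the embedding breaks down. We say that it \emph{degenerates} if there is $c>0$ such that, with probability tending to one, every orthogonal $Q$ leaves at least $cn$ nodes with $\|(\hat X_\alpha Q-X_\alpha)_{i*}\|\ge c\norm{(X_\alpha)_{i*}}$.

\begin{proposition}\label{Prop:Degenerate}
In Model~\ref{Mod:General}, the embedding degenerates in each of the following cases.
\begin{enumerate}
\item[(a)] Condition~\ref{Cond} holds and $\kappa_n\to\infty$.
\item[(b)] Condition~\ref{Cond}(a) holds, $\rho_n\le1$ and $\delta_n\to\infty$. The $\theta_j$ are independent copies of $\Theta\in(0,1]$, independent of the $\xi_j$, where $\P(\Theta\le t)\asymp t^\zeta$ as $t\downarrow0$ and $0<\zeta<2\alpha-1$.
\end{enumerate}
\end{proposition}

By part (a), the hypothesis of Theorem~\ref{Thm:Expansion}(b) has the correct order whenever $m_n$ is bounded, with no logarithmic loss. Part (b) concerns the other way in which $b_\alpha$ can diverge. With a power law at zero, the neighbor weights have tail index $(1+\zeta)/(2\alpha-1)$. This is below $2$ when $\zeta<4\alpha-3$, which suggests stable fluctuations for $\alpha>3/4$. Since $4\alpha-3\le2\alpha-1$, the embedding has already degenerated throughout that range, even in dense graphs.

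\section{Limit Laws Under Power-Law Degrees}\label{Sec:Power}
\begin{model}\label{Mod:Power}
Let $\Theta\ge1$ satisfy $\P(\Theta>t)\sim c_0t^{1-\tau}$ as $t\to\infty$, where $\tau>2$ and $c_0>0$. In Model~\ref{Mod:General}, take $\theta_j=\min\{\Theta_j,M_n\}$ for independent copies $\Theta_j$ of $\Theta$, independent of the $\xi_j$. Assume that $M_n\to\infty$, $\rho_nM_n^2\le1$, and Condition~\ref{Cond}(a) and (c) hold.
\end{model}

Condition~\ref{Cond}(b) then holds with $\bar\theta=\E\Theta$. The expected number of neighbors of a typical node that reach the cutoff has order $\delta_nM_n^{2-\tau}$. Thus $\delta_n\ll M_n^{\tau-2}$ means that a typical node does not see the cutoff.

\subsection{The Three Phases}
Let $\beta$ be as in \eqref{index}, and put $c_*=c_0(\tau-1)/(\tau-2)$. For $\vartheta\ge1$ and $x$ in the support of $F$, let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R^r$ with intensity
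\[
    \nu(dy,dz)=c_*\vartheta\,\beta y^{-\beta-1}dy\ \langle x,z\rangle F(dz).
\]
Define the $\beta$-stable vector
\[
    S(\vartheta,x)=
    \begin{cases}
    \int y\,\varphi(z)\,\Pi(dy,dz), & 0<\beta<1,\\[3pt]
    \int y\,\varphi(z)\,(\Pi-\nu)(dy,dz), & 1<\beta<2.
    \end{cases}
\]

\begin{theorem}\label{Thm:Phases}
Assume Model~\ref{Mod:Power}. Fix $\alpha\in[0,1]$ and a node $i$, and condition on $\Theta_i=\vartheta$ and $\xi_i=x$.
\begin{enumerate}
\item[(a)] If $\alpha>(4-\tau)/4$ and $M_n^{1-2\alpha}\ll\delta_n$, then
\[
    n^{1/2}\delta_n^{\alpha}\left(\hat X_\alpha Q_n-X_\alpha\right)_{i*}^\top\overset{d}{\longrightarrow}
    N\left(0,\frac{\vartheta^{1-2\alpha}}{g(x)^{2\alpha}}\E\left[\Theta\langle x,\xi\rangle\Delta\Delta^\top\right]\right),
\]
where $\Delta=\Theta^{1-2\alpha}\varphi(\xi)/a_\alpha-\alpha x/g(x)$, with $\Theta$ and $\xi$ independent.
\item[(b)] If $(3-\tau)/2<\alpha<(4-\tau)/4$ and $M_n^{1-2\alpha}\ll\delta_n\ll M_n^{\tau-2}$, then
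\[
    n^{1/2}\delta_n^{\alpha+1/2-1/\beta}\left(\hat X_\alpha Q_n-X_\alpha\right)_{i*}^\top\overset{d}{\longrightarrow}\frac{S(\vartheta,x)}{a_\alpha(\vartheta g(x))^\alpha}.
\]
\item[(c)] If $\alpha<(3-\tau)/2$ and
\begin{equation}\label{window}
    M_n^{2\tau+2\alpha-5}+M_n^{(\tau-2)^2/(\tau-1)}\ll\delta_n\ll M_n^{\tau-2},
\end{equation}
then, without centering,
\[
    m_n\,n^{1/2}\delta_n^{\alpha+1/2-1/\beta}\left(\hat X_\alpha Q_n\right)_{i*}^\top\overset{d}{\longrightarrow}\frac{S(\vartheta,x)}{(\vartheta g(x))^\alpha}.
\]
Moreover, $\|(\hat X_\alpha)_{i*}\|/\norm{(X_\alpha)_{i*}}\to0$ in probability.
\end{enumerate}
In all three cases $\|\hat X_\alpha Q_n-X_\alpha\|_F=o_P(\norm{X_\alpha}_F)$. In (b) and (c), finitely many distinct rows converge jointly to independent limits, given their latent variables.
\end{theorem}

Part (a) is the sparse-regime formula of \citet{park}, now with unbounded degree parameters. All three phases can occur on a single sequence of graphs. Take $2<\tau<3$, $M_n=n^{1/\tau}$ and $\delta_n=M_n^{\tau-2}/\log M_n$. The hypotheses then hold for every $\alpha$ other than the two thresholds.

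\subsection{Geometry Under the DCSBM}
Suppose that $\xi_i=\nu_{z_i}$, where $\P(z_i=k)=\pi_k>0$ and $\nu_1,\ldots,\nu_K$ is a basis of $\mathbb R^K$. Write $B_{k\ell}=\langle\nu_k,\nu_\ell\rangle$, and let $\nu_1^*,\ldots,\nu_K^*$ be the dual basis. Let $S_1,\ldots,S_K$ be independent stable variables with L\'evy measure $\beta y^{-\beta-1}dy$ on $(0,\infty)$, without drift if $\beta<1$ and centered if $\beta>1$.

\begin{corollary}\label{Cor:Block}
For a node in community $k$, the stable vector in Theorem~\ref{Thm:Phases} satisfies
\[
    S(\vartheta,\nu_k)\overset{d}{=}\sum_{\ell=1}^K\frac{(c_*\vartheta\pi_\ell B_{k\ell})^{1/\beta}}{\pi_\ell}\,S_\ell\,\nu_\ell^* .
\]
\end{corollary}

\begin{proof}
We have $\Upsilon\nu_\ell^*=\pi_\ell g(\nu_\ell)^{-2\alpha}\nu_\ell$, so $\varphi(\nu_\ell)=\nu_\ell^*/\pi_\ell$. The points of $\Pi$ with marks $\nu_1,\ldots,\nu_K$ form independent Poisson processes. The $\ell$th has intensity $c_*\vartheta\pi_\ell B_{k\ell}\,\beta y^{-\beta-1}dy$, and rescaling $y$ gives the formula.
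\end{proof}

The elliptical clouds of the Gaussian theory are thus replaced by clouds with up to $K$ heavy one-sided tails. Each tail points along a dual vector and consists of nodes with an unusually large neighbor in the corresponding community. The directions of the tails do not depend on $\alpha$, while their heaviness does.

\section{The Normalization Needed for Community Detection}\label{Sec:Clustering}
Row-normalized spectral clustering scales each row of $\hat X_\alpha$ to unit length and minimizes the $k$-means objective. A zero row is replaced by a fixed unit vector. Let $\mathrm{Err}_\alpha$ be the fraction of misclassified nodes, minimized over relabelings. We consider the symmetric model
\[
    \pi_1=\pi_2=\frac12,\qquad B=\begin{bmatrix}p&q\\q&p\end{bmatrix},\qquad 1\ge p>q>0 .
\]

\begin{theorem}\label{Thm:Clustering}
Assume Model~\ref{Mod:Power} with this block structure.
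\begin{enumerate}
\item[(a)] If $\alpha>(3-\tau)/2$ and $M_n^{1-2\alpha}\ll\delta_n$, then $\mathrm{Err}_\alpha\to0$ in probability.
\item[(b)] If $\alpha<(3-\tau)/2$ and \eqref{window} holds, then $\mathrm{Err}_\alpha\ge\mathcal E_\beta-o_P(1)$, where
\[
    \mathcal E_\beta=\frac{1}{\pi\beta}\arctan\left(\frac{q\sin\pi\beta}{p+q\cos\pi\beta}\right)>0 .
\]
The same bound holds uniformly over all partitions of the unit circle into two arcs. It is attained by the sign of the second eigenvector of $\hat L_\alpha$, whose error converges in probability to $\mathcal E_\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tilde X_i$ be the normalized $i$th row of $\hat X_\alpha Q_n$. The construction of $Q_n$ in \eqref{exact} below commutes with relabeling the nodes, so the pairs $(z_i,\tilde X_i)$ may be taken exchangeable.

For (a), Theorem~\ref{Thm:Expansion}(b) and bounded convergence give $n^{-1}\sum_i\|\tilde X_i-\nu_{z_i}/\sqrt p\|^2\to0$ in probability. The optimal $k$-means cost is therefore $o_P(n)$, and each of the two distinct points $\nu_k/\sqrt p$ has a center within distance $o_P(1)$. Assignment to the nearest center then makes $o_P(n)$ errors.

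For (b), the joint convergence of two rows in Theorem~\ref{Thm:Phases}(c) gives the limiting first and second moments of the empirical average of any bounded continuous function of $(z_i,\tilde X_i)$. Hence the empirical distribution of these pairs converges weakly, in probability, to the law of $(z,S/\norm S)$, where $S=S(\Theta,\nu_z)$. By Corollary~\ref{Cor:Block}, this direction is a one-to-one function of
\[
    R=\beta\log\frac{\langle S,\nu_1\rangle}{\langle S,\nu_2\rangle}\overset{d}{=}\pm\log\frac pq+\beta\log\frac{S_1}{S_2},
\]
with the plus sign for community $1$. The variable $(S_1/S_2)^\beta$ has the Lamperti density
\begin{equation}\label{lamperti}
    \frac{\sin\pi\beta}{\pi\beta}\cdot\frac1{y^2+2y\cos\pi\beta+1},\qquad y>0
\end{equation}
\citep{lamperti,james}. Its logarithm has density proportional to $(\cosh v+\cos\pi\beta)^{-1}$, which is even and decreasing in $|v|$. The Bayes rule based on the direction is therefore the sign of $R$. Its error is the integral of \eqref{lamperti} over $(0,q/p)$, which equals $\mathcal E_\beta$.

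The limiting directions have no atoms, so the empirical convergence is uniform over arcs. This proves the bound for partitions into arcs. An optimal $k$-means partition is of that form, apart from $o_P(n)$ rows at the endpoints.

Finally, Theorem~\ref{Thm:Expansion}(a) shows that a scalar multiple of $Q_n^\top\hat\Lambda Q_n=(\hat X_\alpha Q_n)^\top\hat X_\alpha Q_n$ converges in probability to $\nu_1\nu_1^\top+\nu_2\nu_2^\top$. This matrix has eigenvalues $p+q$ and $p-q$, the latter with eigenvector $\nu_1-\nu_2$. Thus the second column of $\hat X_\alpha$ is $\hat X_\alpha Q_nv_n$, where $v_n$ converges, up to sign, to the unit vector along $\nu_1-\nu_2$. Splitting by its signs therefore has the same limiting error as the sign of $R$.
\end{proof}

For example, take $\tau=5/2$, the largest permitted cutoff $M_n=\rho_n^{-1/2}$, and $n^{1/13}\ll\delta_n\ll n^{1/5}$. At $\alpha=0$ we have $\beta=1/2$ and $\mathcal E_\beta=(2/\pi)\arctan(q/p)$, which is about $20.5\%$ when $p=3q$. At $\alpha=1/2$ the error on the same graphs tends to zero. In general $\mathcal E_\beta\to0$ as $\beta\uparrow1$, so the transition is continuous. As $\beta\downarrow0$ it tends to $q/(p+q)$, the error made by copying the label of one neighbor.

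\section{Discussion}\label{Sec:Discussion}
With comparable degrees, changing $\alpha$ alters the covariance of a Gaussian limit. With power-law degrees, it also determines the rate of convergence, the type of the limit, and whether a typical row is consistent. The moments \eqref{moments} locate these changes, with $a_\alpha$ governing consistency and $b_\alpha$ governing normality. For $2<\tau<3$, both thresholds lie strictly between the adjacency matrix and the symmetric Laplacian. The middle phase is then invisible if only those two matrices are compared.

Several cases are not covered. We have not derived limit laws at the two threshold values of $\alpha$. For degree parameters near zero, we prove degeneration when $\zeta<2\alpha-1$ but no limit theorem for larger $\zeta$. We also have not shown that the condition $\delta_n\gg M_n^{(\tau-2)^2/(\tau-1)}$ in \eqref{window} is necessary. It ensures that the largest neighbors of a typical node are themselves embedded accurately. When it fails, we expect those neighbors to be dominated in turn by their own largest neighbors, giving an iterated stable law. Indefinite block matrices and regularized degrees are further natural extensions.

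\appendix
\section{Proof of Theorem~\ref{Thm:Expansion}}
Throughout this appendix we assume Condition~\ref{Cond} and $\kappa_n\to0$. The latter follows from the hypothesis of part (b), because $m_n\ge1$. We drop the subscript $n$ and take $n$ large. The positive constants $c,C$ may change from line to line.

\subsection{Notation and Preliminaries}
Define
\[
    w_j=\delta\theta_j,\qquad \omega_j=\frac{\theta_ju_j}{nm},\qquad g_j=\frac{t_j}{w_j},\qquad \lambda=\delta^{1-2\alpha}m,\qquad e_{jl}=a_{jl}-p_{jl}.
\]
We include the diagonal terms $p_{jj}=\norm{X_j}^2$ and $e_{jj}=-p_{jj}$. Then $\sum_j\omega_j=1$, $\omega_j\le\theta_j^2/n\le1/\delta$, and
\begin{equation}\label{pu}
    p_{jl}u_l=w_jm\,\omega_l\langle\xi_j,\xi_l\rangle\le w_jm\,\omega_l .
\end{equation}
Let $Z$ have rows $\omega_j^{1/2}\xi_j^\top$, and put
\[
    E_{jl}=\frac{e_{jl}}{\delta m(\theta_j\theta_l)^{\alpha}},\quad W=\diag\big((d_j/w_j)^{2\alpha}\big),\quad W_0=\diag(g_j^{2\alpha}),\quad G=Z^\top W_0^{-1}Z.
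\]
In this notation,
\[
    \hat L_\alpha=\lambda W^{-1/2}(ZZ^\top+E)W^{-1/2},\qquad X_\alpha=\lambda^{1/2}W_0^{-1/2}Z .
\]
We always write the rows of an $n\times r$ matrix $H$ as $\omega_j^{1/2}h_j^\top$. Then
\begin{equation}\label{EH}
    (EH)_{j*}^\top=\frac{\omega_j^{1/2}}{w_jm}\sum_le_{jl}u_lh_l .
\end{equation}

Since $\max_j\theta_j/n\to0$ and $\max_j\omega_j\to0$, Chebyshev's inequality gives $n^{-1}\sum_j\theta_j\xi_j\to\bar\theta\,\E\xi$ and $\sum_j\omega_jg(\xi_j)^{-2\alpha}\xi_j\xi_j^\top\to\Upsilon$ in probability. Consequently
\begin{equation}\label{latent}
    \max_j|g_j-g(\xi_j)|+\norm{G-\Upsilon}=o_P(1).
\end{equation}
This remains true if finitely many $\xi_j$ are held fixed. For the rest of the appendix we condition on the latent variables, on an event of probability tending to one where the left side of \eqref{latent} is $o(1)$. We will often use $\E e_{jl}^2\le p_{jl}$ and $\E|e_{jl}|\le2p_{jl}$, which also hold for $j=l$.

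For a set $J$ of at most two nodes, let $e^J_{jl}=e_{jl}\one\{j,l\notin J\}$ and $d_j^J=t_j+\sum_{l\ne j}e^J_{jl}$. Define $E^J$ and $W^J$ from these as above. With $\varepsilon=\kappa^{1/2}+(\log n/\delta)^{1/2}\to0$ and a large constant $C_0$, set
\[
    \mathcal G_J=\Big\{\|E^J\|\le C_0\varepsilon,\quad \max_j|d_j^J-t_j|/w_j\le C_0\varepsilon+|J|/\delta\Big\}.
\]
The objects $E^J$, $W^J$ and $\mathcal G_J$ are independent of the edges that meet $J$.

\subsection{Helper Lemmas}
\begin{lemma}\label{Lem:Good}
We have $\P(\mathcal G_\emptyset)\to1$, and $\mathcal G_J\subset\mathcal G_{J'}$ whenever $J\subset J'$.
\end{lemma}

\begin{proof}
We use Corollary~3.12 and Remark~3.13 of \citet{bvh}. Let $Y$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal, satisfying $|Y_{jl}|\le\sigma_*$ and $\max_j\sum_l\E Y_{jl}^2\le\sigma^2$. Then, for a universal $C$,
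\[
    \P(\norm Y>C\sigma+t)\le n\exp\big(-t^2/(C\sigma_*^2)\big).
\]
The entries of $E$, including the diagonal ones, are at most $1/\delta$ in absolute value. Since $u_l\le\theta_l$,
\[
    \sum_l\E E_{jl}^2\le\frac{u_j\,\rho\sum_lu_l}{(\delta m)^2}\le C\kappa .
\]
Hence $\norm E\le C(\kappa^{1/2}+\sqrt{\log n}/\delta)$ with probability tending to one. Bernstein's inequality and a union bound give $|d_j-t_j|\le C(w_j\log n)^{1/2}$ for all $j$, with probability tending to one.

Adding a node to $J$ zeroes a row and column of $E^J$, which cannot increase its norm. It sets the degree of that node to its expectation and changes each other degree by at most $1$. This proves the inclusion.
\end{proof}

Call a pair $(E',W')$ \emph{admissible} if $E'$ is symmetric, $W'$ is diagonal, and $\norm{E'}+\norm{W'-W_0}\le C_1\varepsilon$. We fix $C_1$ so that $(E^J,W^J)$ is admissible on $\mathcal G_J$.

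\begin{lemma}\label{Lem:Basis}
Let $(E',W')$ be admissible, and let $U\Lambda U^\top$ be the part of $W'^{-1/2}(ZZ^\top+E')W'^{-1/2}$ corresponding to its $r$ largest eigenvalues. There is a unique $n\times r$ matrix $H$ with the same column space as $W'^{-1/2}U$ and with $Z^\top H=G$. It has the following properties.
\begin{enumerate}
\item[(a)] For an $r\times r$ matrix $\Gamma$, we have $ZG+E'H=W'H\Gamma$ and $\norm H_F+\norm\Gamma+\|\Gamma^{-1}\|\le C$.
\item[(b)] With $N=G^{-1}H^\top E'HG^{-1}$, there is an orthogonal $Q$ such that
\[
    U\Lambda^{1/2}Q=W'^{-1/2}(Z+E'HG^{-1})(I+N)^{-1/2}.
\]
\item[(c)] For two admissible pairs $(E_1,W_1)$ and $(E_2,W_2)$,
\[
    \norm{H_1-H_2}_F+\norm{\Gamma_1-\Gamma_2}\le C\norm{(E_1-E_2)H_2}_F+C\norm{(W_1-W_2)H_2}_F .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Z^\top W'^{-1}Z=G+O(\varepsilon)$. By Weyl's inequality, the diagonal entries of $\Lambda$ lie in $[c,C]$ and all other eigenvalues are $O(\varepsilon)$. Put $Y=W'^{-1/2}U$ and $A'=ZZ^\top+E'$. Then $A'Y=W'Y\Lambda$ and $Y^\top A'Y=\Lambda$, so
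\[
    (Z^\top Y)^\top(Z^\top Y)=\Lambda-Y^\top E'Y=\Lambda+O(\varepsilon).
\]
Thus $R=(Z^\top Y)^{-1}G$ exists, and both $R$ and $R^{-1}$ are bounded. Necessarily $H=YR$, and (a) holds with $\Gamma=R^{-1}\Lambda R$.

For (b), we have the Nystr\"om identity
\[
    U\Lambda U^\top=W'^{-1/2}A'Y(Y^\top A'Y)^{-1}Y^\top A'W'^{-1/2}.
\]
Its right side is unchanged when $Y$ is replaced by $H$. Now $A'H=(Z+E'HG^{-1})G$ and $H^\top A'H=G(I+N)G$, with $\norm N=O(\varepsilon)$. Hence the right side of (b), multiplied by its transpose, equals $U\Lambda U^\top$. Two $n\times r$ factors of this matrix differ by an orthogonal matrix.

For (c), put $V=H_1-H_2$ and subtract the equations in (a):
\[
    V\Gamma_2+H_1(\Gamma_1-\Gamma_2)=W_1^{-1}\big[E_1V+(E_1-E_2)H_2-(W_1-W_2)H_2\Gamma_2\big]=:\mathcal R .
\]
Since $Z^\top V=0$, multiplying by $Z^\top$ gives $G(\Gamma_1-\Gamma_2)=Z^\top\mathcal R$. It follows that $\norm{\Gamma_1-\Gamma_2}+\norm V_F\le C\norm{\mathcal R}_F$. The term $\norm{E_1V}_F\le C\varepsilon\norm V_F$ can be absorbed into the left side.
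\end{proof}

The pair $(0,W_0)$ gives $\Gamma=G$ and $H^0=W_0^{-1}Z$, so that $h_j^0=g_j^{-2\alpha}\xi_j$. On $\mathcal G_J$, let $H^J$ and $\Gamma^J$ correspond to $(E^J,W^J)$. We omit the superscript when $J$ is empty. On $\mathcal G_\emptyset$ we define $Q_n$ by Lemma~\ref{Lem:Basis}(b), so that
\begin{equation}\label{exact}
    \hat X_\alpha Q_n=\lambda^{1/2}W^{-1/2}(Z+EHG^{-1})(I+N)^{-1/2}.
\end{equation}
Elsewhere $Q_n$ is arbitrary. Lemma~\ref{Lem:Basis}(c) gives $\Gamma^J=G+O(\varepsilon)$. Row $j$ of the equation in Lemma~\ref{Lem:Basis}(a), together with \eqref{EH}, then gives
\begin{equation}\label{hf}
    \|h_j^J-h_j^0\|\le C\big(\varepsilon+\|f_j^J\|\big),\qquad f_j^J:=\frac1{w_jm}\sum_le^J_{jl}u_lh_l^J .
\end{equation}
In particular, $\|h_j^J-h_j^0\|\le C\varepsilon$ for $j\in J$.

\begin{lemma}\label{Lem:Loo}
Let $|J|\le1$, $j\notin J$ and $J'=J\cup\{j\}$. Define
\[
    f'=\frac1{w_jm}\sum_le^J_{jl}u_lh_l^{J'},\qquad \sigma_j^2=\frac{u_j}{\delta m^2},\qquad
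    R_j^2=\frac1{w_j}\sum_{l\ne j}(e^J_{jl})^2\theta_l^{-2\alpha}\|h_l^{J'}\|^2 .
\]
On $\mathcal G_J$,
\[
    \|f_j^J-f'\|\le C\sigma_j\left(\norm{f'}+\sigma_j+\frac{|d_j^J-t_j|}{w_j}\right)+\frac{CR_j}{\delta m}.
\]
\end{lemma}

\begin{proof}
We have $\sum_l(e_{jl}^J)^2\le d_j^J+t_j+1\le Cw_j$. Since $\theta_l\ge1$, this gives $\|E^J_{j*}\|\le C\sigma_j$. By \eqref{EH},
\[
    \|f_j^J-f'\|\le C\sigma_j\,\omega_j^{-1/2}\|H^J-H^{J'}\|_F .
\]
We bound the last norm by Lemma~\ref{Lem:Basis}(c). The matrix $E^J-E^{J'}$ is supported on row and column $j$, and $\|h_j^{J'}\|\le C$. Thus
\[
    \|(E^J-E^{J'})H^{J'}\|_F\le C\omega_j^{1/2}\big(\norm{f'}+\sigma_j\big).
\]
The $j$th diagonal entry of $W^J-W^{J'}$ is $O(|d_j^J-t_j|/w_j)$. For $l\ne j$, the $l$th is $O(|e^J_{jl}|/w_l)$. Thus
\[
    \|(W^J-W^{J'})H^{J'}\|_F\le C\omega_j^{1/2}\frac{|d_j^J-t_j|}{w_j}+C\Big(\sum_{l\ne j}\frac{\omega_l}{w_l^2}(e^J_{jl})^2\|h_l^{J'}\|^2\Big)^{1/2}.
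\]
The claim now follows from $\sigma_j^2\omega_l/(\omega_jw_l^2)=\theta_l^{-2\alpha}/(\delta^2m^2w_j)$.
\end{proof}

From now on we fix a node $i$ with $\theta_i=O(1)$. Put $h_j'=h_j^{\{i\}}$ on $\mathcal G_{\{i\}}$, and $h_j'=h_j^0$ otherwise. These vectors are independent of the edges at $i$.

\begin{lemma}\label{Lem:Moments}
Uniformly in $j$,
\[
    \E\|h_j'\|\le C\qquad\text{and}\qquad \E\|h_j'-h_j^0\|^2\le C\left(\varepsilon^2+\frac{u_*}{w_jm}\right).
\]
\end{lemma}

\begin{proof}
The case $j=i$ follows from \eqref{hf}. For $j\neq i$, apply \eqref{hf} and Lemma~\ref{Lem:Loo} with $J=\{i\}$. Since $\sigma_j\le\varepsilon$ and $\mathcal G_J\subset\mathcal G_{J'}$,
\[
    \|h_j'-h_j^0\|\le C\Big(\varepsilon+\norm{f'}+\frac{R_j}{\delta m}\Big)\one_{\mathcal G_{J'}}.
\]
Let $\E'$ denote expectation given the edges that avoid $J'$. On $\mathcal G_{J'}$ we have $\sum_l\omega_l\|h_l^{J'}\|^2\le C$. Using \eqref{pu} and $\theta_l^{-2\alpha}\le u_l$, we obtain
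\begin{gather*}
    \E'\norm{f'}\le2\sum_l\omega_l\|h_l^{J'}\|\le C,\qquad
    \E'\norm{f'}^2\le\frac{\sum_lp_{jl}u_l^2\|h_l^{J'}\|^2}{(w_jm)^2}\le\frac{Cu_*}{w_jm},\\
    \E'R_j^2\le\frac1{w_j}\sum_lp_{jl}u_l\|h_l^{J'}\|^2\le Cm .
\end{gather*}
Since $m/(\delta m)^2\le\varepsilon^2$, both claims follow.
\end{proof}

\begin{lemma}\label{Lem:Bias}
We have $m\sqrt\delta\le Cs$. If $u_*\ll\delta m$, then $s\ll\delta m$ and $\delta m\norm N=o_P(s)$.
\end{lemma}

\begin{proof}
Split the sum $\delta m=\rho\sum_j\theta_ju_j$ according to whether $u_j\le s$. Cauchy--Schwarz and \eqref{scale} give $\delta m\le C\sqrt\delta\,s+s$, which is the first claim. Put $v=\rho\sum_j\theta_ju_j^2$. By \eqref{scale} and the definition of $m$,
\begin{equation}\label{v}
    s^2\le v\le s\max\{s,u_*\},\qquad v\le\delta m\,u_* .
\end{equation}
Hence $u_*\ll\delta m$ implies $s\ll\delta m$. Let $\eta=v/(\delta m)^2$. The first claim and \eqref{v} give $1/\delta\le C\eta$. By \eqref{EH},
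\[
    \E\|EH^0\|_F^2\le C\sum_j\frac{\omega_j\theta_jv}{(w_jm)^2}\le C\eta,\qquad
    \E\big[\|(W-W_0)H^0\|_F^2\one_{\mathcal G_\emptyset}\big]\le C\sum_j\frac{\omega_j}{w_j}\le C\eta .
\]
Lemma~\ref{Lem:Basis}(c) then gives $\|H-H^0\|_F^2=O_P(\eta)$. Expanding the product shows that $H^\top EH=(H^0)^\top EH^0+O_P(\eta)$. Next,
\[
    (H^0)^\top EH^0=\frac{\rho}{(\delta m)^2}\sum_{j,l}e_{jl}u_ju_l\,h_j^0(h_l^0)^\top .
\]
The terms with $j\ne l$ are centered, and each entry of their sum has variance at most $C\rho(\sum_j\theta_ju_j^2)^2=Cv^2/\rho$. The terms with $j=l$ have total norm at most $Cv\max_j\theta_j\le Cv\rho^{-1/2}$. Since $\rho\le1$, we conclude that $\norm N=O_P(\eta)$. Finally, \eqref{v} gives $\delta m\eta\le s\max\{s,u_*\}/(\delta m)=o(s)$.
\end{proof}

\subsection{Completion of the Proof}
Part (a) follows from \eqref{exact}, because $\norm E$, $\norm{W-W_0}$ and $\norm N$ are $O(\varepsilon)$ on $\mathcal G_\emptyset$.

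For part (b), put $\hat V=\sum_je_{ij}u_jh_j$ and $V'=\sum_je_{ij}u_jh_j'$. Row $i$ of \eqref{exact} reads
\begin{equation}\label{row}
    \frac{\delta m\,t_i^\alpha}{\rho^{1/2}}\big(\hat X_\alpha Q_n\big)_{i*}^\top
    =\Big(\frac{t_i}{d_i}\Big)^\alpha(I+N)^{-1/2}\big(w_im\,\xi_i+G^{-1}\hat V\big).
\end{equation}
The same multiple of $(X_\alpha)_{i*}^\top$ is $w_im\,\xi_i$. Apply Lemma~\ref{Lem:Loo} with $J=\emptyset$ and $j=i$, and multiply by $w_im$. Since $\sigma_i\le C/(m\sqrt\delta)$ and $d_i-t_i=O_P(\sqrt\delta)$,
\begin{equation}\label{reaction}
    \|\hat V-V'\|\le\frac{C\norm{V'}}{m\sqrt\delta}+C\Big(\frac1\delta\sum_{j\ne i}e_{ij}^2\|h_j'\|^2\Big)^{1/2}+O_P(1).
\end{equation}
So far we have used only $\kappa\to0$.

Now assume $u_*\ll\delta m$. Let $v_1,\ldots,v_n$ be random vectors that are jointly independent of the edges at $i$, with $\max_j\E\norm{v_j}^2\le\chi^2$. Bound the terms with $u_j\le s$ in mean square and the others in mean. By \eqref{scale},
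\begin{equation}\label{Lone}
    \E\Big\|\sum_je_{ij}u_jv_j\Big\|\le\chi\Big(\sum_{u_j\le s}p_{ij}u_j^2\Big)^{1/2}+2\chi\sum_{u_j>s}p_{ij}u_j\le C\chi s .
\end{equation}
Take first $v_j=\varphi(\xi_j)$, and then $v_j=G^{-1}h_j'-\varphi(\xi_j)$. In the second case $\chi\to0$, by Lemma~\ref{Lem:Moments} and \eqref{latent}. We obtain
\[
    \sum_je_{ij}u_j\varphi(\xi_j)=O_P(s),\qquad G^{-1}V'=\sum_je_{ij}u_j\varphi(\xi_j)+o_P(s).
\]
The term $j=i$ is $O(1)$ and may be dropped, since $s\to\infty$. Lemma~\ref{Lem:Moments} now also gives $\max_j\E\|h_j'\|^2\le C$. The middle term of \eqref{reaction} is therefore $O_P(1)$, and $\hat V=V'+o_P(s)$.

Insert these estimates into \eqref{row}, together with
\[
    (t_i/d_i)^\alpha=1-\frac{\alpha}{w_ig_i}\sum_{j\ne i}e_{ij}+O_P(1/\delta).
\]
By Lemma~\ref{Lem:Bias}, the factor $(I+N)^{-1/2}$ contributes $o_P(s)$. The Taylor remainder contributes $O_P(m)=o_P(s)$. Replacing $g_i$ by $g(\xi_i)$ contributes $o_P(m\sqrt\delta)=o_P(s)$. What remains is \eqref{expansion}, in which the degree term is $O_P(m\sqrt\delta)=O_P(s)$. \qed

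\section{Proof of Theorem~\ref{Thm:Phases}}
We use Remark~\ref{Rem:Random} throughout. Given the latent variables of node $i$, the triples $(a_{ij},\theta_j,\xi_j)$, $j\ne i$, are independent and identically distributed. We write $(\theta,u)$ for a copy of $(\theta_j,u_j)$. Note that
\begin{equation}\label{smallp}
    \max_jp_{ij}\le\vartheta\rho M\le\vartheta/M\to0,\qquad t_i/\delta\overset{p}{\to}\vartheta g(x).
\end{equation}
In cases (a) and (b), $m\to a_\alpha<\infty$ in probability and $u_*\le\max\{1,M^{1-2\alpha}\}\ll\delta$. Both parts of Theorem~\ref{Thm:Expansion} therefore apply.

\subsection{The Gaussian Phase}
Here $b_\alpha<\infty$, so $s=O_P(\sqrt\delta)$ by \eqref{v}. Divide \eqref{expansion} by $m\sqrt\delta$. Up to $o_P(1)$, the right side is $\delta^{-1/2}\sum_{j\ne i}e_{ij}\Delta_j$, where $\Delta_j=u_j\varphi(\xi_j)/a_\alpha-\alpha x/g(x)$. The summands are independent and centered. Moreover, $\theta_j\norm{\Delta_j}^2\le C(\Theta_j+\Theta_j^{3-4\alpha})$, which is integrable. Dominated convergence and \eqref{smallp} give the Lindeberg condition and the limiting covariance $\vartheta\,\E[\Theta\langle x,\xi\rangle\Delta\Delta^\top]$. Dividing by $(t_i/\delta)^\alpha$ proves (a).

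\subsection{The Largest Neighbors}
In cases (b) and (c), put $y_j=u_j\delta^{-1/\beta}$. We have $\E[\Theta\one\{\Theta>t\}]\sim c_*t^{2-\tau}$. For $t<M$, replacing $\Theta$ by $\theta$ reduces this expectation by $\E(\Theta-M)_+=O(M^{2-\tau})=o(1/\delta)$. Since $\delta^{1/(\tau-2)}\ll M$, for every $y>0$,
\begin{equation}\label{tail}
    \delta\,\E\big[\theta\one\{u>y\delta^{1/\beta}\}\big]\to c_*y^{-\beta}.
\end{equation}
The left side is also at most $Cy^{-\beta}$ for all $n$ and $y$.

Fix $\epsilon\in(0,1)$. The points $(y_j,\xi_j)$ with $a_{ij}=1$ and $y_j>\epsilon$ come from $n-1$ independent trials. By \eqref{tail}, their mean measure converges weakly to the restriction of $\nu$ to $\{y>\epsilon\}$. They therefore converge in distribution to the same restriction of $\Pi$. For two fixed nodes, \eqref{smallp} shows that the expected number of common neighbors with $y_j>\epsilon$ tends to zero. The processes of finitely many nodes thus converge jointly to independent Poisson processes. The assertion about several rows follows from this and the approximations below.

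Integrating the bound $Cy^{-\beta}$ gives the following estimates, with sums over $j\ne i$:
\begin{align}
    \E\sum_{y_j\le\epsilon}p_{ij}y_j^2&\le C\epsilon^{2-\beta}, &
    \E\sum_{y_j>1/\epsilon}p_{ij}y_j&\le C\epsilon^{\beta-1} && (1<\beta<2),\label{truncb}\\
    \E\sum_{y_j\le\epsilon}p_{ij}y_j&\le C\epsilon^{1-\beta}, &
    \E\sum_{y_j>1/\epsilon}p_{ij}&\le C\epsilon^{\beta} && (0<\beta<1).\label{truncc}
\end{align}

\subsection{The Centered Stable Phase}
Here $1<\beta<2$. With $L\delta^{1/\beta}$ in place of $s$, the left side of \eqref{scale} has expectation $O(L^{-\beta})$. Hence $s=O_P(\delta^{1/\beta})$. The degree term in \eqref{expansion} is $O_P(\sqrt\delta)=o_P(\delta^{1/\beta})$. It remains to show that $\sum_{j\neq i}e_{ij}y_j\varphi(\xi_j)$ converges to $S(\vartheta,x)$.

By \eqref{truncb}, the terms with $y_j\le\epsilon$ have total variance $O(\epsilon^{2-\beta})$. Those with $y_j>1/\epsilon$ have total expected norm $O(\epsilon^{\beta-1})$. On the remaining range, $\sum a_{ij}y_j\varphi(\xi_j)$ converges to the corresponding integral against $\Pi$. The compensator $\sum p_{ij}y_j\varphi(\xi_j)$ on that range has vanishing variance by \eqref{smallp}, and its mean converges to the integral against $\nu$. Letting $\epsilon\downarrow0$ proves (b).

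\subsection{The One-Sided Stable Phase}
Here $\beta<1$, so $\tau<3$. We have $\E m\asymp M^{3-\tau-2\alpha}$ and
\[
    \frac{\operatorname{Var}m}{(\E m)^2}\le\frac{M^{2-2\alpha}}{n\,\E m}\le\frac{CM^{\tau-1}}{n}\le\frac C\delta .
\]
Thus, with probability tending to one,
\begin{equation}\label{msize}
    m\asymp M^{3-\tau-2\alpha},\qquad \frac{u_*}{m}\le CM^{\tau-2},\qquad \kappa\le\frac{CM^{2\tau+2\alpha-5}}{\delta}\to0 .
\end{equation}
Theorem~\ref{Thm:Expansion}(a), Lemma~\ref{Lem:Moments}, \eqref{row} and \eqref{reaction} are therefore available.

The first bound of Lemma~\ref{Lem:Moments} and \eqref{pu} give $V'=O_P(\delta m)$. They also give
\[
    \Big(\sum_{j\ne i}e_{ij}^2\|h_j'\|^2\Big)^{1/2}\le\sum_{j\ne i}|e_{ij}|\,\|h_j'\|=O_P(\delta).
\]
By \eqref{reaction}, $\hat V-V'=O_P(\sqrt\delta)$. The normalization $Z^\top H^{\{i\}}=G$ and \eqref{pu} imply that $\sum_jp_{ij}u_jh_j'=w_im\,G\xi_i$ exactly. The centering in \eqref{row} thus cancels:
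\begin{equation}\label{uncentered}
    \delta^{-1/\beta}\big(w_im\,\xi_i+G^{-1}\hat V\big)=G^{-1}\sum_ja_{ij}y_jh_j'+o_P(1).
\end{equation}

We split this sum into three ranges. By Lemma~\ref{Lem:Moments} and \eqref{truncc}, the terms with $y_j\le\epsilon$ have total expected norm $O(\epsilon^{1-\beta})$ on the event where the bounds on the latent variables hold. With probability $1-O(\epsilon^\beta)$, no neighbor has $y_j>1/\epsilon$. For the remaining nodes, $y_j>\epsilon$ implies $w_j\ge c_\epsilon\delta^{(\tau-1)/(\tau-2)}$. By \eqref{msize} and \eqref{window},
\[
    \frac{u_*}{w_jm}\le C_\epsilon\frac{M^{\tau-2}}{\delta^{(\tau-1)/(\tau-2)}}\to0 .
\]
Since $\sum p_{ij}y_j=O_P(1)$ on this range, Lemma~\ref{Lem:Moments} and \eqref{latent} allow us to replace $G^{-1}h_j'$ by $\varphi(\xi_j)$ there, with error $o_P(1)$. The Poisson convergence, followed by $\epsilon\downarrow0$, shows that \eqref{uncentered} converges to $S(\vartheta,x)$.

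Since $N\to0$ and $d_i/t_i\to1$ in probability, \eqref{row} gives the limit in (c). By \eqref{msize}, the ratio of the two row norms is
\[
    O_P\left(\frac{\delta^{1/\beta}}{\delta m}\right)=O_P\left(\big(\delta/M^{\tau-2}\big)^{(1-\beta)/\beta}\right)=o_P(1).
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{Prop:Degenerate}}
Let $\hat\lambda_1$ be the largest eigenvalue of $\hat L_\alpha$. It equals $\|\hat L_\alpha\|$, because the entries are nonnegative. As before, let $\lambda=\delta^{1-2\alpha}m$ and $w_j=\delta\theta_j$. In case (b), $m$ converges in probability to a positive constant. All estimates below hold with probability tending to one. In both cases $t_j\asymp w_j$ uniformly in $j$, by the argument for \eqref{latent}. We first show that $\hat\lambda_1/\lambda\to\infty$.

\paragraph{Case (a).}
We use the star around the largest hub, as \citet{mihail} and \citet{chung} do for $\alpha=0$. Necessarily $\alpha<1/2$. Bernstein's inequality gives $d_l\asymp w_l$ for all $l$. At least half of the nodes have $\theta_l\le3\bar\theta$. By the law of large numbers for their $\xi_l$ and Chebyshev's inequality, a node $j$ with the largest degree parameter has at least $cw_j$ neighbors among them. Hence
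\[
    \hat\lambda_1^2\ge\sum_l(\hat L_\alpha)_{jl}^2\ge c\,w_j^{1-2\alpha}\delta^{-2\alpha}=c\,\kappa\lambda^2 .
\]

\paragraph{Case (b).}
Choose $\gamma$ with $1/(2\alpha)<\gamma<1/(1+\zeta)$, and put $t=\delta^{-\gamma}$ and $J=\{j:\theta_j\le t\}$. Then $\delta t\to\infty$ and $nt^\zeta\to\infty$. For a large constant $C$ we have $\P(t/C<\Theta\le t)\ge ct^\zeta$, so $\sum_J\theta_j\ge cnt^{1+\zeta}$. Condition~\ref{Cond}(a) gives $\|\sum_J\theta_j\xi_j\|\ge c\sum_J\theta_j$. The conditional mean number of edges inside $J$ is thus at least
\[
    \frac\rho2\Big(c\Big(\sum_J\theta_j\Big)^2-t\sum_J\theta_j\Big)\ge c\,n\delta\,t^{2+2\zeta}\ge c\,\delta^{2-2\gamma(1+\zeta)}\to\infty .
\]
By Chebyshev's inequality, the number of these edges is at least half its mean. Given that one of them is present, each endpoint has degree above $3\delta t$ with probability $O(1/(\delta t))$. By Markov's inequality, some edge therefore has both degrees at most $3\delta t$. It follows that $\hat\lambda_1\ge(3\delta t)^{-2\alpha}\ge c\,\delta^{2\alpha\gamma-1}\lambda$.

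\paragraph{Loss of a dimension.}
For $L\ge1$, define
\[
    \mathcal T=\Big\{i:\ d_i\ge\delta/L,\quad \sum_{j:a_{ij}=1}d_j^{1-2\alpha}\le L\delta\lambda\Big\}.
\]
Summing the second quantity over all $i$ gives $\sum_{j:d_j>0}d_j^{2-2\alpha}\le Cn\delta\lambda$. This bound follows from $d_j\asymp w_j$ in case (a), and from Jensen's inequality in case (b). The second requirement therefore excludes at most $Cn/L$ nodes. For large $L$, the first excludes no nodes in case (a). In case (b), by Chebyshev's inequality, it excludes a fraction at most $\P(\Theta\le C/L)+o_P(1)$. Thus $\mathcal T$ contains all but an arbitrarily small fraction of the nodes when $L$ is large.

Let $Y$ consist of the rows of $\hat L_\alpha$ indexed by $\mathcal T$. The matrix $YY^\top$ is nonnegative, and its $i$th row sum is at most $(\delta/L)^{-2\alpha}\sum_{j:a_{ij}=1}d_j^{1-2\alpha}$. Hence $\norm Y^2\le L^3\delta^{1-2\alpha}\lambda$. The first column of $\hat X_\alpha$ is $\hat\lambda_1^{-1/2}\hat L_\alpha\hat u$ for a unit vector $\hat u$, so
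\[
    \sum_{i\in\mathcal T}(\hat X_\alpha)_{i1}^2\le L^3\delta^{1-2\alpha}\,\frac{\lambda}{\hat\lambda_1}=o_P\big(n\rho\delta^{-2\alpha}\big).
\]
Consequently, for each $\epsilon>0$, only $o_P(n)$ nodes have $|(\hat X_\alpha)_{i1}|>\epsilon\rho^{1/2}\delta^{-\alpha}$.

On the other hand, a positive fraction of the nodes have $\theta_i\in[c,C]$. For these nodes, $(X_\alpha)_{i*}^\top$ is $\xi_i$ times a scalar of order $\rho^{1/2}\delta^{-\alpha}$. Their $\xi_i$ are bounded, and their empirical second moment converges to the positive definite matrix $\E[\xi\xi^\top]$. Hence, simultaneously for all unit vectors $v$, at least $cn$ of them satisfy $|\langle\xi_i,v\rangle|\ge c$.

Given an orthogonal $Q$, let $v$ be the transpose of its first row. Then $(\hat X_\alpha Q)_{i*}v=(\hat X_\alpha)_{i1}$. For all but $o_P(n)$ of the nodes just found,
\[
    \|(\hat X_\alpha Q-X_\alpha)_{i*}\|\ge|(X_\alpha)_{i*}v|-|(\hat X_\alpha)_{i1}|\ge c\norm{(X_\alpha)_{i*}} .
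\]
This proves the proposition. \qed

\end{document}
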